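# A short convergence proof for the interior proximal cutting hyperplane method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Anh and Kim for their interior proximal cutting hyperplane method. The setting is a solvable equilibrium problem on a polyhedron with nonempty interior, whose bifunction is continuous, pseudomonotone and convex in the second variable. The theorem says that the iterates converge to a solution if the subgradients used are bounded. Our proof takes a limit in a single inequality. It does not distinguish between small and large step sizes, and it does not need to show that the residual tends to zero. A separate argument then removes the bound on the subgradients.

## 1 Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems (see [2,3]). The problem studied here, denoted by EP(f, C), is:

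$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C.$$

Here $C=\{x\in\mathbb R^n \mid Ax\le b\}$ with $A\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$, and $f:C\times C\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. We keep the standing assumptions of Anh and Kim [1]:

- (A.1) $\operatorname{int}C=\{x\mid Ax<b\}\ne\emptyset$.
- (A.2) Each function $f(x,\cdot)$, $x\in C$, is convex.
- (A.3) $f$ is jointly continuous.
- (A.4) The set $S$ of solutions is nonempty.

The method of [1] combines three techniques. The first is projection onto a separating halfspace found by a line search, as in Iusem and Svaiter [4] and Solodov and Svaiter [5]. The second is an Armijo rule for bifunctions, as in Quoc, Muu and Nguyen [6]. The third is an interior proximal term in the manner of Auslender, Teboulle and Ben-Tiba [7]. Related methods with a quadratic proximal term were later studied by Dinh and Muu [8] and by Deng, Hu and Fang [9].

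The proof of the convergence theorem [1, Theorem 3.5] rewrites each iterate as a double projection and derives a refined distance estimate. It then treats separately the cases in which the step sizes do and do not tend to zero, showing in each that the residual vanishes along a subsequence. The analysis closest to ours is that of [9, Theorem 1], which concerns a different algorithm with the same line search. It needs no double projection, but it keeps the two cases, and it relies on optimality conditions for the subproblem and on a boundedness lemma for its solutions.

In this article, we subtract the last failed Armijo test from the inequality that defines the proximal point. The residual term can then be discarded. What remains is the difference of two values of $f$ at nearby points, and this tends to zero however the step sizes behave. Thus we need no double projection, no case analysis on the step sizes, no optimality conditions, no boundedness lemma and no continuity of the residual map.

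The other ingredients are known. The Fejér argument is that of [4,5], and estimate (3.4) below is essentially [9, (22)–(29)]. The final use of convexity is Mastroeni's auxiliary problem principle [10]. Applying uniform continuity at a rejected trial point is familiar from smooth minimization (see [11]). We prove each of these steps where it is used.

Section 2 recalls the algorithm, and Section 3 contains the complete proof of the theorem. Section 4 is a supplement showing that the bound on the subgradients can be dropped.

## 2 The interior proximal cutting hyperplane algorithm

We write $\Pr_K$ for the Euclidean projection onto a nonempty closed convex set $K$. It satisfies the standard inequality

$$\|\Pr\nolimits_K(x)-v\|^2\le\|x-v\|^2-\|x-\Pr\nolimits_K(x)\|^2\qquad \forall x\in\mathbb R^n,\ v\in K. \tag{2.1}$$

**Definition 2.1** The bifunction $f$ is *pseudomonotone* on $C$ if $f(y,x)\le0$ whenever $x,y\in C$ and $f(x,y)\ge0$. Its *diagonal subdifferential* at $z\in C$ is

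$$\partial_2f(z,z)=\{w\in\mathbb R^n\mid \langle w,y-z\rangle\le f(z,y)\ \ \forall y\in C\}.$$

Let $l_i(x)$ be the $i$th entry of $b-Ax$, let $\varphi(s)=s\log s-s+1$, and fix $\mu\in(0,1)$. The interior proximal function is

$$D(y,x)=\tfrac12\|y-x\|^2+\mu\sum_{i=1}^p l_i(x)^2\,\varphi\!\left(\frac{l_i(y)}{l_i(x)}\right),\qquad y\in\operatorname{int}C,\ x\in C,$$

where a term with $l_i(x)=0$ is given its limiting value $0$. For $y$ on the boundary of $C$, one may set $D(y,x)=+\infty$, as in [1], or extend the formula by continuity. Our proofs apply to both conventions.

From $1-1/s\le\log s\le s-1$ we get $0\le\varphi(s)\le(s-1)^2$. Hence, with $L=\frac12+\mu\|A\|^2$, every $x\in C$ satisfies

$$D(y,x)\ge\tfrac12\|y-x\|^2\quad\forall y\in C,\qquad D(y,x)\le L\|y-x\|^2\quad\forall y\in\operatorname{int}C. \tag{2.2}$$

The convergence proof uses nothing else about $D$.

**Algorithm 2.2** ([1, Algorithm 2.3])

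*Step 0.* Fix $x^0\in C$, $0<\sigma<\beta/2$ and $\gamma\in(0,1)$. Put $k=0$.

*Step 1.* Let

$$y^k=\operatorname{argmin}\{f(x^k,y)+\beta D(y,x^k)\mid y\in C\},\qquad r^k=x^k-y^k.$$

Let $m_k$ be the least integer $m\ge0$ for which

$$f(x^k-\gamma^m r^k,\,y^k)+\sigma\|r^k\|^2\le0, \tag{2.3}$$

and put $t_k=\gamma^{m_k}$ and $z^k=x^k-t_kr^k$.

*Step 2.* Take $w^k\in\partial_2f(z^k,z^k)$ and put

$$H_k=\{x\in\mathbb R^n\mid\langle w^k,x-z^k\rangle\le0\},\qquad x^{k+1}=\Pr\nolimits_{C\cap H_k}(x^k).$$

*Step 3.* Increase $k$ by one and return to Step 1.

As in [1], speaking of a sequence generated by the algorithm presupposes that the minimizers $y^k$ and the subgradients $w^k$ exist. The existence of $m_k$ and $x^{k+1}$ is checked below.

## 3 Convergence of the algorithm

We first eliminate $D$.

**Lemma 3.1** *For every $y\in C$,*

$$f(x^k,y^k)+\tfrac\beta2\|r^k\|^2\le f(x^k,y)+\beta L\|y-x^k\|^2. \tag{3.1}$$

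*Moreover, the integer $m_k$ exists.*

**Proof.** For $y\in\operatorname{int}C$, inequality (3.1) follows from the minimality of $y^k$ and (2.2). It extends to $C$ by continuity, because $\operatorname{int}C$ is dense in $C$.

If $r^k=0$, then (2.3) holds with $m=0$. Otherwise, (3.1) with $y=x^k$ gives $f(x^k,y^k)+\sigma\|r^k\|^2<0$, so (2.3) holds for large $m$ by continuity. ∎

Next we check that no solution is ever cut off.

**Lemma 3.2** *Let $f$ be pseudomonotone. Then $S\subseteq C\cap H_k$, and*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^k\|^2\qquad\forall x^*\in S. \tag{3.2}$$

*In particular, $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$.*

**Proof.** For $x^*\in S$ we have $f(x^*,z^k)\ge0$, and therefore $\langle w^k,x^*-z^k\rangle\le f(z^k,x^*)\le0$. So $x^*\in C\cap H_k$, and (2.1) gives (3.2). The last assertion follows by summing (3.2) over $k$. ∎

We can now prove [1, Theorem 3.5]. The hypothesis there that the subdifferentials are uniformly bounded by $M$ implies the bound assumed here.

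**Theorem 3.3** *Let (A.1)–(A.4) hold and let $f$ be pseudomonotone on $C$. If $\{x^k\}$ is generated by Algorithm 2.2 and $\|w^k\|\le M$ for all $k$, then $\{x^k\}$ converges to a point of $S$.*

**Proof.** *(a) The accepted trial point.* By (2.3) and the choice of $w^k$,

$$\sigma\|r^k\|^2\le-f(z^k,y^k)\le\langle w^k,z^k-y^k\rangle=(1-t_k)\langle w^k,r^k\rangle .$$

Since $0\le1-t_k<1$, it follows that

$$\sigma\|r^k\|^2\le\langle w^k,r^k\rangle. \tag{3.3}$$

In particular $\|r^k\|\le M/\sigma$. Using (3.3), $t_k\le1$ and $x^{k+1}\in H_k$, we also get

$$\sigma\|t_kr^k\|^2\le\langle w^k,t_kr^k\rangle=\langle w^k,x^k-z^k\rangle\le\langle w^k,x^k-x^{k+1}\rangle. \tag{3.4}$$

The last term is at most $M\|x^k-x^{k+1}\|$, so $t_kr^k\to0$ by Lemma 3.2.

*(b) The rejected trial point.* Put $u^k=x^k-\gamma^{-1}t_kr^k$. Then

$$u^k\in C\qquad\text{and}\qquad f(u^k,y^k)+\sigma\|r^k\|^2\ge0. \tag{3.5}$$

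This is trivial if $r^k=0$. If $r^k\ne0$, then (2.3) fails at $m=0$ because $f(y^k,y^k)=0$. Hence $m_k\ge1$, and $u^k$ is the point of the segment $[x^k,y^k]$ rejected at $m=m_k-1$.

Subtracting (3.5) from (3.1) and using $\sigma<\beta/2$, we obtain the key inequality

$$f(x^k,y^k)-f(u^k,y^k)\le f(x^k,y)+\beta L\|y-x^k\|^2\qquad\forall y\in C. \tag{3.6}$$

By Lemma 3.2 and part (a), the points $x^k,y^k,u^k$ stay in a compact subset of $C$, and $x^k-u^k\to0$. Since $f$ is uniformly continuous on compact sets, the left side of (3.6) tends to $0$. Let $\bar x$ be an accumulation point of $\{x^k\}$. Then

$$0\le f(\bar x,y)+\beta L\|y-\bar x\|^2\qquad\forall y\in C.$$

Replace $y$ by $\bar x+s(y-\bar x)$ with $0<s\le1$, use (A.2) and $f(\bar x,\bar x)=0$, and divide by $s$. This gives

$$0\le f(\bar x,y)+s\beta L\|y-\bar x\|^2.$$

Letting $s\to0$ shows that $\bar x\in S$. By (3.2), the sequence $\|x^k-\bar x\|$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to\bar x$. ∎

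## 4 Unbounded subgradients

Assumptions (A.1)–(A.4) allow the subgradients to blow up near the boundary of $C$. We show that this does not affect convergence. The argument uses eventual Fejér monotonicity, called Fejér\* monotonicity in [12], together with limiting directions of the kind studied in [13,14].

**Proposition 4.1** *Let (A.1)–(A.4) hold and let $f$ be pseudomonotone on $C$. Then every sequence generated by Algorithm 2.2 converges to a point of $S$, whether or not $\{w^k\}$ is bounded.*

**Proof.** Lemmas 3.1 and 3.2 and inequalities (3.3)–(3.6) do not involve $M$. Part (b) above needs only a subsequence along which $r^k$ is bounded and $t_kr^k\to0$. Part (a) supplies one whenever $\{w^k\}$ has a bounded subsequence. We may therefore assume that $\|w^k\|\to\infty$.

First, $\{r^k\}$ is bounded. Indeed, if $\|r^k\|>1$, then convexity and (3.1) with $y=x^k$ give

$$f\Big(x^k,\;x^k-\frac{r^k}{\|r^k\|}\Big)\le\frac{f(x^k,y^k)}{\|r^k\|}\le-\frac\beta2\|r^k\|,$$

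and the left side is bounded because its arguments lie in a compact subset of $C$. Hence $\{z^k\}$ is bounded too.

Let $a\in\operatorname{int}C$, and choose $\rho>0$ so that $C$ contains the closed ball of radius $\rho$ about $a$. Then

$$\langle w^k,a-z^k\rangle\le f\Big(z^k,\;a+\rho\frac{w^k}{\|w^k\|}\Big)-\rho\|w^k\|\longrightarrow-\infty .$$

So $a\in C\cap H_k$ for large $k$, and by (2.1) the sequence $\|x^k-a\|$ is eventually nonincreasing. Any two accumulation points of $\{x^k\}$ are thus equidistant from each point of the open set $\operatorname{int}C$, and so they coincide. Therefore $x^k$ converges to some $\bar x\in C$. For each $a\in\operatorname{int}C$ we eventually have $\|\bar x-a\|\le\|x^k-a\|$, that is,

$$2\langle x^k-\bar x,\,a-\bar x\rangle\le\|x^k-\bar x\|^2. \tag{4.1}$$

Suppose that $x^k\ne\bar x$ for infinitely many $k$, and let $d$ be an accumulation point of the corresponding unit vectors $d^k=(x^k-\bar x)/\|x^k-\bar x\|$. Dividing (4.1) by $\|x^k-\bar x\|$ and passing to the limit gives $\langle d,a-\bar x\rangle\le0$ for all $a\in\operatorname{int}C$, and hence for all $a\in C$. The choice $a=x^k$ yields $\langle d,d^k\rangle\le0$. Thus $\|d\|^2\le0$, which contradicts $\|d\|=1$.

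Consequently $x^k=\bar x$ for all large $k$. For these $k$, (3.4) gives $r^k=0$, and part (b) shows that $\bar x\in S$. ∎
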